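\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem*{defi*}{Definition}

\title{A Short Consistency Proof for Sparse Representation Classification via Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse representation classification (SRC) via screening labels a vertex by regressing it on the training vertices most correlated with it. Shen, Chen, Dong and Priebe stated that this classifier is consistent for stochastic blockmodels that satisfy an angle condition. We give a short and complete proof whose only outside ingredient is Hoeffding's inequality. With high probability, screening keeps no vertex of a wrong class, so the regression coefficients never have to be analyzed. The proof puts no constraint on their signs and gives an exponentially small error probability.
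\end{abstract}

\section{Introduction}
\label{sec:intro}

Sparse representation classification approximates a testing observation by a few training observations, and returns the class whose share of the approximation fits best \cite{Wright2009}. It was carried over to the vertices of a graph in \cite{Chen2016}. Shen, Chen, Dong and Priebe \cite{Shen2019} replaced its $\ell_1$ minimization step by correlation screening \cite{FanLv2008}. Their main theorem says that the resulting classifier is consistent under the stochastic blockmodel \cite{Holland1983}, provided that the limiting angle within a class is smaller than the limiting angles between that class and the others.

The difficulty is to pass from angles between individual vertices to angles with the fitted linear combinations. The sketch of proof in \cite{Shen2019} computes the limiting cosine of one pair of vertices. It does not treat all training vertices simultaneously or address the regression, and correctly ordered angles alone do not imply a correct label (Section~\ref{sec:numer}). The two fuller treatments known to us impose conditions on the coefficients. For $\ell_1$ minimization, \cite{Chen2016} uses a principal angle condition to make the correct class dominate the representation, and assumes non-negative coefficients. For screening, the journal version \cite{Shen2020} of \cite{Shen2019} also adds non-negativity to the theorem, and notes that its proof relaxes this to a more technical condition. (We rely here on the accounts in the main texts of \cite{Chen2016,Shen2020}.)

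This paper removes the analysis of the coefficients. Screening keeps about $n/\log n$ vertices, whereas the correct class has order $n$ members. Once each of these members outranks every other vertex, no wrong class enters the regression at all.

The idea of selecting from a single class is not ours. It underlies the subspace arguments of \cite{Wright2009,ElhamifarVidal2013}. The closest precedent is the \emph{no false connections} property of Heckel and B\"olcskei \cite{Heckel2015}, who study correlation thresholding for points on a union of subspaces, and observe that their guarantees are unaffected by a subsequent least squares step. Combining concentration with a union bound is likewise standard in screening, and the population quantities below are those of \cite{Chen2016,Shen2019}. What we add is the following:
\begin{itemize}
\item We prove the theorem of \cite{Shen2019} as originally stated, with unconstrained least squares. A count of vertices replaces the comparison between competing linear combinations, and no auxiliary lemma is needed.
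\item We clear denominators instead of taking limits of cosines. One polynomial inequality then ranks all the vertices, rules out zero adjacency vectors, and yields an explicit error bound.
\end{itemize}

\section{Background and Definitions}
\label{sec:background}

There are $K\ge 2$ classes, and $[K]=\{1,\ldots,K\}$. Vertices $1,\ldots,n$ have observed labels $Y_1,\ldots,Y_n$. Vertex $0$ is the testing vertex, and its label $Y_0$ is hidden. A classifier with output $g_n$ has error probability $L_n=P(g_n\ne Y_0)$. It is consistent if $L_n$ approaches the Bayes error, which is certainly the case when $L_n\to0$.

We write $\theta(u,v)$ for the angle between two vectors, and set $\theta(u,v)=\pi/2$ if either is zero.

\subsection*{Stochastic Blockmodels}

\begin{defi*}[Directed and Unweighted Stochastic Blockmodel (SBM)]
Fix a probability vector $\rho\in[0,1]^K$ and a matrix $V\in[0,1]^{K\times K}$. The labels $Y_0,\ldots,Y_n$ are independent with law $\rho$. Given the labels, the edge indicators $A_{ij}$ are independent Bernoulli variables with means $V(Y_i,Y_j)$.
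\end{defi*}

For $0\le i\le n$, vertex $i$ is represented by its adjacency vector $a_i=(A_{i1},\ldots,A_{in})^T$. As in \cite{Shen2019}, the classifier works with the normalized vectors $x_i=a_i/\|a_i\|_2$. We put $x_i=0$ if $a_i=0$, and abbreviate $x=x_0$. The model enters through the numbers
\[
M_{kl}=\sum_{h=1}^K\rho_hV(k,h)V(l,h),
\qquad
d_l=\sum_{h=1}^K\rho_hV(l,h),
\]
all of which lie in $[0,1]$. In the notation of \cite{Shen2019}, they are $\rho\circ V(k,:)V(l,:)^T$ and $\|\rho\circ V(l,:)\|_1$.

\subsection*{Hoeffding's Inequality}

If $Z$ is the average of $n$ independent random variables with values in $[0,1]$, not necessarily identically distributed, then \cite{Hoeffding1963}
\begin{equation}
\label{eq:hoeffding}
P(|Z-EZ|\ge t)\le 2e^{-2nt^2}\qquad\text{for all }t>0.
\end{equation}

\section{Main Results}
\label{sec:main}

We first recall the classifier and then state the theorem. The full proof is in the Appendix.

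\subsection{SRC via Screening}

Algorithm~\ref{alg:src} restates Algorithm~2 of \cite{Shen2019}. That algorithm prescribes the sparsity level $\min\{n/\log n,m\}$, where $m$ is the feature dimension. Here $m=n$, so the default is $s=\lfloor n/\log n\rfloor$ for $n\ge3$.

\begin{algorithm}
\caption{SRC via screening \cite{Shen2019}}
\label{alg:src}
\begin{algorithmic}
\STATE \textbf{Input:} The vectors $x,x_1,\ldots,x_n$, the labels $Y_1,\ldots,Y_n$, and an integer $s$.
\STATE \textbf{Screening:} Let $S\subseteq[n]$ index the $s$ largest of the scores $x^Tx_i$.
\STATE \textbf{Regression:} Let $\hat\beta$ minimize $\|x-\sum_{i\in S}\beta_ix_i\|_2$, for instance the Moore--Penrose solution. Form the class-wise fits
\[
p_l=\sum_{i\in S:\,Y_i=l}\hat\beta_ix_i,\qquad l\in[K].
\]
\STATE \textbf{Classification:} Set $g_n=\arg\min_{l\in[K]}\theta(x,p_l)$. Any fixed rule may resolve ties, here and in screening.
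\STATE \textbf{Output:} The label $g_n$.
\end{algorithmic}
\end{algorithm}

A class with no selected vertex has fit $0$ and angle $\pi/2$. The proof applies equally if such classes are omitted from the minimum.

\subsection{Consistency Under the Stochastic Blockmodel}

\begin{thm}
\label{thm:sbm}
Suppose that the SBM satisfies
\begin{equation}
\label{eq:sbm}
\frac{M_{kk}}{\sqrt{d_k}}>\frac{M_{kl}}{\sqrt{d_l}}
\qquad\text{for all }k\ne l.
\end{equation}
Then Algorithm~\ref{alg:src} with $s=\lfloor n/\log n\rfloor$ is consistent. More precisely, let $\rho_*$ be the smallest positive entry of $\rho$, and put
\[
\Delta=\min_{k\ne l}\,\bigl(M_{kk}^2d_l-M_{kl}^2d_k\bigr),
\qquad
\epsilon=\min\{\Delta/6,\ \rho_*/2\}.
\]
Then $\epsilon>0$, and whenever $1\le s\le\rho_*n/2$,
\begin{equation}
\label{eq:bound}
L_n\le(4n+2)\,e^{-n\epsilon^2/2}.
\end{equation}
\end{thm}

Condition~\eqref{eq:sbm} is exactly the hypothesis of Theorem~1 in \cite{Shen2019}, and as there it presupposes nonzero denominators. A remark after the proof extends \eqref{eq:bound} to undirected and loopless graphs, to non-negative least squares, and to the residual rule of \cite{Wright2009}.

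\section{Numerical Examples}
\label{sec:numer}

Both examples can be checked by hand, and neither is used in the proof.

\subsection{Ordered Angles Are Not Enough}

Let the testing vector be $(1,1,1,1)$. Let the correct class contain only $(1,1,1,0)$, and let a second class contain $(1,1,0,0)$ and $(0,0,1,1)$. After normalization the scores are $\sqrt3/2$, $1/\sqrt2$ and $1/\sqrt2$, so the correct class ranks strictly first. However, the three training vectors are linearly independent, and the testing vector is the sum of the last two. With $s=3$ the second class therefore fits exactly, the correct class has fit $0$, and the output is wrong. A proof must use something beyond the order of the angles, and ours uses the size of $s$.

\subsection{A Three-Block Model}

The simulation in \cite{Shen2019} takes $\rho=(0.3,0.4,0.3)$, with $V$ equal to $0.3$ on the diagonal and $0.1$ elsewhere. Then
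\[
d=(0.16,\,0.18,\,0.16),\qquad
M=10^{-3}\begin{bmatrix}34&24&22\\24&42&24\\22&24&34\end{bmatrix},
\]
and $\Delta=0.16\,(0.034^2-0.022^2)\approx1.08\times10^{-4}$. Thus Theorem~\ref{thm:sbm} applies. We have not optimized the constants, and \eqref{eq:bound} is uninformative at the sample sizes simulated there.

\section{Conclusion}

Under the angle condition, the screening step already determines the label with probability tending to one. Consistency follows from the concentration of degrees, common neighbor counts and one class size. All that is needed from least squares is that a nonzero projection of a vector makes an acute angle with it.

\section*{Appendix: Proof}

\subsection*{Theorem~\ref{thm:sbm}}

\begin{proof}
Squaring \eqref{eq:sbm} and clearing denominators gives $\Delta>0$, so $\epsilon>0$. Since $n/\log n\le\rho_*n/2$ for large $n$, it suffices to prove \eqref{eq:bound}. We may assume $n\ge2/\epsilon$, as otherwise the bound exceeds $1$. Condition throughout on $Y_0=k$, where $\rho_k>0$.

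\medskip\noindent\emph{Concentration.}
For $i\in[n]$, let
\[
C_i=\frac1n\sum_{j=1}^nA_{0j}A_{ij},\qquad
D_i=\frac1n\sum_{j=1}^nA_{ij},\qquad
F=\frac1n\sum_{j=1}^n\mathbf 1\{Y_j=k\}.
\]
Given $Y_i$, the pairs $(A_{0j},A_{ij})$, $j\in[n]$, are independent, because they share no edge and no unconditioned label. Every summand of $C_i$ with $j\ne i$ has conditional mean $M_{kY_i}$, and every such summand of $D_i$ has conditional mean $d_{Y_i}$. The term $j=i$ shifts the mean of either average by at most $1/n\le\epsilon/2$. Also, $F$ is an average of independent indicators with mean $\rho_k$. By \eqref{eq:hoeffding} with $t=\epsilon/2$, each of the $2n+1$ inequalities
\begin{equation}
\label{eq:good}
|C_i-M_{kY_i}|<\epsilon,\qquad |D_i-d_{Y_i}|<\epsilon,\qquad |F-\rho_k|<\epsilon
\end{equation}
fails with probability at most $2e^{-n\epsilon^2/2}$. By the union bound, it remains to show that $g_n=k$ when all of them hold.

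\medskip\noindent\emph{Screening.}
Take $r,i\in[n]$ with $Y_r=k$ and $Y_i=l\ne k$. A product of three numbers in $[0,1]$ changes by less than $3\epsilon$ when each factor moves within $[0,1]$ by less than $\epsilon$. Hence
\[
C_r^2D_i-C_i^2D_r\;>\;M_{kk}^2d_l-M_{kl}^2d_k-6\epsilon\;\ge\;0.
\]
In particular $C_r>0$ and $D_i>0$, so $a_0$, $a_r$ and $a_i$ are nonzero, and
\[
x^Tx_r=\frac{\sqrt n}{\|a_0\|_2}\,\frac{C_r}{\sqrt{D_r}}
\;>\;\frac{\sqrt n}{\|a_0\|_2}\,\frac{C_i}{\sqrt{D_i}}=x^Tx_i.
\]
Thus every training vertex of class $k$ outranks every training vertex of another class. Class $k$ has $nF>n(\rho_k-\epsilon)\ge\rho_*n/2\ge s$ training vertices, so $S$ lies entirely in class $k$.

\medskip\noindent\emph{Classification.}
Consequently $p_l=0$ for $l\ne k$, and $p_k$ is the orthogonal projection of $x$ onto the span of $\{x_r:r\in S\}$. For $r\in S$ we have $C_r>M_{kk}-\epsilon\ge\Delta-\epsilon>0$. So $x^Tx_r>0$, and the projection is nonzero. Then $x^Tp_k=\|p_k\|_2^2>0$, which gives $\theta(x,p_k)<\pi/2=\theta(x,p_l)$ for every $l\ne k$. Hence $g_n=k$.
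\end{proof}

\paragraph{Remark.}
In an undirected graph the pairs $(A_{0j},A_{ij})$, $j\in[n]$, still share no edge, and forbidding loops affects only the term $j=i$. The proof is therefore unchanged in these models.

Next, suppose that \eqref{eq:good} holds and $r\in S$. The fit $(x^Tx_r)x_r$ is feasible with or without the constraint $\beta\ge0$, so in both cases
\[
\|x-p_k\|_2^2\le1-(x^Tx_r)^2<1=\|x-p_l\|_2^2\qquad(l\ne k).
\]
Expanding the left side gives $x^Tp_k>0$. Thus \eqref{eq:bound} holds for ordinary and for non-negative least squares, under either the angle rule or the residual rule $\arg\min_l\|x-p_l\|_2$.

\end{document}
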